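# Exact Convex Consensus for Distributed Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robust principal component analysis (RPCA) of an $m\times n$ matrix whose columns are divided among clients. Chu's DCF-PCA makes the clients agree on only $mr$ variables at rank $r$, and gives up convexity to do so. The standard convex alternative shares $m(m+1)/2$ variables. We determine, up to a constant factor, how many shared variables a randomized convex formulation needs. Let $\kappa=\lambda^2mn/\rho^2$, where $\lambda$ and $\rho$ weight the sparse and low-rank terms. We construct a convex program with $O(m\lceil\kappa\rceil)$ shared variables. For each fixed data matrix, with probability at least $1-e^{-m}$, it has exactly the same optimal value and minimizers as nuclear norm RPCA. For a $\mu$-incoherent matrix of rank $r$ with at most a $1/(12\mu r)$ fraction of each row and column corrupted, $O(mr)$ shared variables give exact recovery with the same probability. Conversely, suppose that $\kappa>1$ and that the clients form two groups with at least $\min(\kappa,m)$ columns each. Then every formulation that is jointly convex in the shared variables and the data, and reproduces the optimal value, needs $\Omega(m\min(\kappa,m))$ shared variables.

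## 1 Introduction

RPCA splits an observed matrix $M\in\mathbb R^{m\times n}$ into a low-rank part $L$ and a sparse part $S$. Minimizing over $S$ produces the Huber loss $H_\lambda(X)=\min_S\frac12\|X-S\|_F^2+\lambda\|S\|_1$, so the usual convex estimator is

$$\operatorname{Val}(M)=\min_L\ \rho\|L\|_*+H_\lambda(M-L).\tag{1}$$

Its noiseless version is principal component pursuit [5, 7]:

$$\min_L\ \|L\|_*+\gamma\|M-L\|_1.\tag{2}$$

When $L=[L_1\ \cdots\ L_E]$ is spread over $E$ clients, the losses are sums of local terms but the nuclear norm is not. There are two standard ways to separate it by means of a shared, or *consensus*, variable.

- **A shared factor.** For $L$ of rank at most $r$,
$$\|L\|_*=\min\Big\{\tfrac12\|U\|_F^2+\tfrac12\sum_i\|V_i\|_F^2:\ U\in\mathbb R^{m\times r},\ L_i=UV_i^T\Big\}.\tag{3}$$
Mardani et al. [21], Feng et al. [12] and Chu [9] use this identity. It shares $mr$ numbers, but it is nonconvex. Chu's convergence theorem for DCF-PCA guarantees only a small gradient.

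- **A shared positive semidefinite matrix.** Following Argyriou et al. [2],
$$\|L\|_*=\min_{W\succeq0}\ \tfrac12\operatorname{tr}W+\tfrac12\sum_i h(W,L_i),\qquad h(Z,X)=\sup_T\ 2\langle T,X\rangle-\langle TT^T,Z\rangle.\tag{4}$$
For $Z\succ0$ we have $h(Z,X)=\operatorname{tr}(X^TZ^{-1}X)$. This formulation is convex, but it shares $m(m+1)/2$ numbers.

Other convex approaches reduce cost within a particular algorithm. They gather gradients at a server or accumulate rank-one updates [24, 26], sketch the iterates [25], or solve subproblems and merge the estimates [20]. They do not rewrite (1) exactly as a consensus problem of small dimension. Bit lower bounds are known for distributed PCA [4], but they do not bound the number of real shared variables.

In this paper we show that the matrix $W$ in (4) can be replaced by a linear sketch without changing the solution, and that the size of our sketch is optimal in the worst case. The governing parameter is

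$$\kappa=\lambda^2mn/\rho^2,$$

which Chu's hyperparameter condition [9, Theorem 2] requires to be at least $1$. Suppose that the clients form two groups with at least $\min(\kappa,m)$ columns each. Then the least number of shared variables in a randomized exact convex formulation of (1) is

$$0\ \text{ if }\kappa\le1,\qquad \Theta\big(m\min(\kappa,m)\big)\ \text{ if }\kappa>1,\qquad \text{exactly }\tfrac{m(m+1)}2\ \text{ if }\kappa>8m.$$

Under the deterministic recovery conditions of Corollary 1(c), the sketch has $O(mr)$ entries. In that regime, messages of the same order as those of DCF-PCA are compatible with convexity, and with convergence to the ground truth from every initialization.

Section 2 defines the model and gives the construction. Section 3 states the upper and lower bounds. Full proofs are in the appendix.

## 2 Convex Consensus for Robust Principal Component Analysis

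### 2.1 Problem Definition

Client $i$ holds $M_i\in\mathbb R^{m\times n_i}$, where $M=[M_1\ \cdots\ M_E]$ and $n=\sum_in_i$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. Convex functions may take the value $+\infty$.

**Definition 1 (Convex consensus formulation).** A formulation of dimension $d$ is a family of jointly convex functions $F_i:\mathbb R^d\times\mathbb R^{m\times n_i}\to\mathbb R\cup\{+\infty\}$. It is *exact at $M$* if $\min_z\sum_iF_i(z,M_i)$ is attained and equals $\operatorname{Val}(M)$.

The functions may depend on $\lambda,\rho$, the dimensions, and a random seed independent of $M$. Events and values are assumed to be jointly measurable in the seed and the input. We write $d^*$ for the least dimension of a formulation that is exact at each fixed $M$ with probability at least $1/2$.

The definition allows any number of private variables, since a client can minimize them out. It imposes no smoothness or computability. In particular, it covers every replacement of the nuclear norm by

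$$R(L)=\inf_{z\in\mathbb R^d}\sum_if_i(z,L_i)\tag{5}$$

with nonnegative convex $f_i$. One takes $F_i(z,M_i)=\inf_{L_i}\rho f_i(z,L_i)+H_\lambda(M_i-L_i)$.

### 2.2 Distributed RPCA algorithm via sketched consensus

Fix an integer $k\ge1$ and put

$$\delta=1/400,\qquad b=16k/\delta^2,\qquad B=\lceil32m/k\rceil.$$

If $b>m$, we use (4), which then has dimension $O(mk)$ and gives $R=\|\cdot\|_*$. Otherwise the clients draw independent standard Gaussian matrices $\Phi_1,\dots,\Phi_B\in\mathbb R^{b\times m}$ from their common seed. The consensus variable is a tuple $z=(Z_1,\dots,Z_B)$ of symmetric $b\times b$ matrices, so $d\le Bb^2=O(mk)$. Define

$$\begin{aligned}\psi(z)&=\min\{\operatorname{tr}W:\ W\succeq0,\ \Phi_\beta W\Phi_\beta^T=Z_\beta\text{ for all }\beta\},\\ f_i(z,L_i)&=\frac12\max_\beta h(Z_\beta,\Phi_\beta L_i)+\frac{n_i}{2n}\psi(z).\end{aligned}\tag{6}$$

The $f_i$ are nonnegative, closed and convex. The sublevel sets of $\psi$ are compact, so the infimum in (5) is attained.

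Each block gives a lower estimate of $h(W,L_i)$, and the client keeps the best one, much as in the Count-Min sketch [10]. A single block sees only $b$ of the $m$ dimensions. We will show that the minimum over $z$ nevertheless loses nothing.

Let $\ell_i(L_i)=H_\lambda(M_i-L_i)/\rho$ for problem (1), and $\ell_i(L_i)=\gamma\|M_i-L_i\|_1$ for problem (2). Algorithm 1 applies standard Douglas–Rachford splitting [18] to the resulting consensus problem.

> **Algorithm 1 (Sketched convex consensus).** Choose $\eta>0$ and arbitrary $w_1^0,\dots,w_E^0\in\mathbb R^d$. For $t=0,1,\dots$:
>
> 1. The server broadcasts $z^t=\frac1E\sum_iw_i^t$.
> 2. Client $i$ computes $(z_i^t,L_i^t)\in\arg\min_{z,L_i}\ f_i(z,L_i)+\ell_i(L_i)+\frac1{2\eta}\|z-2z^t+w_i^t\|_2^2$.
> 3. Client $i$ returns $w_i^{t+1}=w_i^t+z_i^t-z^t$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

Let $\mathcal D_k=\{\Lambda\in\mathbb R^{m\times n}:\|\Lambda\|\le1,\ \|\Lambda\|_F^2\le k\}$. The Huber gradient has entries bounded by $\lambda$, so the dual solution of (1), divided by $\rho$, lies in $\mathcal D_\kappa$. This is how $\kappa$ enters the upper bound.

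**Definition 2 (Tightness).** Let $\|\Lambda\|\le1$. A function $R\le\|\cdot\|_*$ is *tight at $\Lambda$* if $R(L)\ge\langle\Lambda,L\rangle$ for all $L$, with equality only when $\|L\|_*=\langle\Lambda,L\rangle$.

We write $\operatorname{avg}$ for the uniform average over the index $\beta$.

### 3.2 Exactness and Convergence Analysis

The first lemma reduces exactness to tightness at a single matrix.

**Lemma 1.** Let $\ell$ be finite and convex, and suppose that $\Lambda\in\partial\|L^*\|_*$ and $-\Lambda\in\partial\ell(L^*)$. If $R$ is tight at $\Lambda$, then $R+\ell$ and $\|\cdot\|_*+\ell$ have the same minimum and the same minimizers.

The next two lemmas write a given matrix as an exact average of matrices, each visible to a single block, with small variance.

**Lemma 2.** Let $G_1,\dots,G_J$ be independent standard Gaussian $a\times m'$ matrices, with $m'\le m$ and $Ja\ge1000m$. Fix $D\in\mathbb R^{m'\times n}$ with $\|D\|\le1$ and $\|D\|_F^2\le a$. With probability at least $1-4e^{-5m}$, there are matrices $D_\beta$ with columns in the range of $G_\beta^T$ such that
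$$\operatorname{avg}D_\beta=D,\qquad\|\operatorname{avg}D_\beta D_\beta^T\|\le88^2.$$

**Lemma 3.** Let $b\le m$ and fix $\Lambda\in\mathcal D_k$. With probability at least $1-e^{-m}$, there are a set $\mathcal J\subseteq[B]$ and matrices $Y_\beta=\Phi_\beta^TT_\beta$, $\beta\in\mathcal J$, such that $\bigcap_{\beta\in\mathcal J}\ker\Phi_\beta=\{0\}$ and
$$\operatorname{avg}Y_\beta=\Lambda,\qquad\Sigma:=\operatorname{avg}(Y_\beta-\Lambda)(Y_\beta-\Lambda)^T\preceq\tfrac12(I-\Lambda\Lambda^T).$$

The last inequality forces the variance to vanish in every direction where $\Lambda$ has singular value $1$. This is what makes the formulation exact.

**Theorem 1.** For any number of clients, the regularizer (5)–(6) has dimension $O(mk)$ and satisfies $0\le R\le\|\cdot\|_*$. For each fixed $\Lambda\in\mathcal D_k$, it is tight at $\Lambda$ with probability at least $1-e^{-m}$.

*Proof Sketch.* Bound each client's maximum below by the average over $\mathcal J$, and test $h$ with the matrices $T_\beta$ of Lemma 3. This gives $R(L)\ge\langle\Lambda,L\rangle+\frac14\langle I-\Lambda\Lambda^T,W\rangle$ for the optimal $W$. If $R(L)=\langle\Lambda,L\rangle$, the equality conditions force $L=W\Lambda$. See Appendix B.2.

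**Corollary 1.** Each of the following statements holds with probability at least $1-e^{-m}$.

(a) For a fixed $L$ of rank at most $k$, $R(L)=\|L\|_*$.

(b) For a fixed $M$ and $k\ge\kappa$, replacing $\|\cdot\|_*$ by $R$ in (1) changes neither the optimal value nor the minimizers. For every initialization and every $\eta>0$, the iterates $L^t$ of Algorithm 1 are bounded, all their limit points solve (1), and $\sum_i\|z_i^t-z^t\|_2^2=O(1/t)$. The same holds for (2) when $k\ge\gamma^2mn$.

(c) Fix $M=L_0+S_0$, where $L_0$ has rank $r$ and its singular vector matrices $U,V$ satisfy
$$\max_i\|U^Te_i\|_2^2\le\frac{\mu r}m,\qquad\max_j\|V^Te_j\|_2^2\le\frac{\mu r}n,\qquad\|UV^T\|_\infty\le\nu:=\sqrt{\frac{\mu r}{mn}}.$$
Suppose that at most a $1/(12\mu r)$ fraction of each row and column of $S_0$ is nonzero. If $\gamma=3\nu$ and $k\ge r+3$, then $L_0$ is the unique minimizer of $R(L)+\gamma\|M-L\|_1$, and $L^t\to L_0$.

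The randomness can be removed at the cost of a factor $\min(E,k)$.

**Theorem 2.** There is a deterministic regularizer of the form (5), of dimension $O(mk\min(E,k))$, that is tight at every $\Lambda\in\mathcal D_k$. For this regularizer, Corollary 1 holds for all inputs simultaneously.

*Proof Sketch.* Each client keeps its own matrix $W_i$, and the clients agree on a linear sketch of it. A null space argument of the kind used in low-rank recovery [16] shows that the total gain from disagreement is smaller than its cost in trace. See Appendix B.4.

### 3.3 Hyperparameter Analysis

We now show that the dependence on $\kappa$ cannot be improved. Abelson [1] bounded communication in smooth protocols by the rank of a mixed Hessian; see [3] for algebraic protocols. The following version needs no smoothness of the formulation, and requires exactness only on a set of positive measure.

**Lemma 4.** Let $\mathcal V(x,y)$ be $C^2$ on an open set, with $\operatorname{rank}\nabla^2_{xy}\mathcal V\ge d_0$ throughout. Let $F_1,F_2$ be convex. Suppose that, on a subset of positive Lebesgue measure, $\min_{z\in\mathbb R^d}F_1(z,x)+F_2(z,y)$ is attained and equals $\mathcal V(x,y)$. Then $d\ge d_0$.

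**Theorem 3.** Let $1\le r\le m$, and suppose that the clients can be divided into two groups with at least $r$ columns each. Assume that $\kappa>8r$, or that $r=1$ and $\kappa>1$. If a convex consensus formulation is exact at each fixed $M$ with positive probability, then
$$d\ge mr-\frac{r(r-1)}2.$$

*Proof Sketch.* Near a suitable rank-$r$ matrix with small entries, (1) reduces to singular value thresholding. There the mixed Hessian of $\operatorname{Val}$ has the stated rank, and Lemma 4 applies. See Appendix B.5.

**Remark.** The hard instances have solutions of rank $r$. The bound equals the number of degrees of freedom of the shared factor $U$ in (3), counted up to rotation.

**Corollary 2.** If $\kappa\le1$, then $d^*=0$. If $\kappa>1$ and the clients can be divided into two groups with at least $\min(\kappa,m)$ columns each, then
$$\tfrac1{32}\,m\min(\kappa,m)\le d^*\le C\,m\min(\kappa,m)$$
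for an absolute constant $C$. If in addition $\kappa>8m$, then $d^*=m(m+1)/2$.

For example, take two groups with at least $m$ columns each and the common weight $\lambda/\rho=n^{-1/2}$ from [5]. Then $\kappa=m$, and an exact convex formulation needs order $m^2$ shared variables. The savings in Corollary 1(b) therefore require a smaller weight.

### 3.4 Approximation Analysis

An $\Omega(mr)$ lower bound also holds if we ask only for a constant-factor approximation of the nuclear norm. It rests on Gromov's waist inequality.

**Lemma 5.** Let $\Psi(x,y)=\inf_{z\in\mathbb R^d}F_1(z,x)+F_2(z,y)$ with $F_1,F_2$ convex. Suppose that $\Psi$ is finite and $K$-Lipschitz in each argument. For independent standard Gaussian vectors $x,y\in\mathbb R^N$,
$$\mathbb E\Psi(x,y)\le\mathbb E\Psi(x,x)+4K\sqrt d.$$

**Theorem 4.** Let $\alpha\ge2$, and let $E$ be the power of two in $[16\alpha^2,32\alpha^2)$. Let $r\le m$ be a multiple of $E$, and give each client $r/E$ columns. Suppose that a random regularizer of the form (5) satisfies $0\le R\le\|\cdot\|_*$, and that $\mathbb ER(L)\ge\|L\|_*/\alpha$ for every $L\in\mathbb R^{m\times r}$. Then
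$$d\ge\frac{mr}{128\,\alpha^2(\log_2E)^2}.$$
The construction of Theorem 1 meets these requirements with $d=O(mr/\alpha^2)$.

*Proof Sketch.* Start with the same Gaussian block at every client, and repeatedly double the number of independent blocks. The nuclear norm grows by a factor of order $\sqrt E$, while Lemma 5 limits the growth of $R$. See Appendix B.6.

### 3.5 Complexity Analysis

**Computation cost.** A local step of Algorithm 1 is a semidefinite program with an $m\times m$ matrix variable. Its size does not depend on the other clients' columns, but it is much more expensive than a DCF-PCA step. The server only averages vectors.

**Communication cost.** One round transmits $2Ed$ real numbers. Under Corollary 1(c) with $k=r+3$, this is $O(Emr)$, compared with $2Emr$ for DCF-PCA. Our constants are large and have not been optimized. The lower bounds concern the dimension of a formulation that reproduces or approximates the objective. They do not bound the total communication of arbitrary protocols.

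## 4 Conclusions

For each fixed data matrix, a linear sketch with $O(m\lceil\kappa\rceil)$ entries makes nuclear norm RPCA separable, and with high probability it leaves the solutions unchanged. Under the assumptions of Corollary 2, this dimension, capped at $m(m+1)/2$, is optimal up to a constant. The results are theoretical, and we report no experiments.

Theorem 2 attains the optimal order deterministically when the number of clients is bounded. We do not know whether this is possible for arbitrarily many clients.

## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

[2] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

[3] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

[4] C. Boutsidis, D. P. Woodruff, P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

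[5] E. J. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[6] B. Carl, A. Defant. Asymptotic estimates for approximation quantities of tensor product identities. *J. Approx. Theory*, 1997.

[7] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

[8] J. A. Chávez-Domínguez, D. Kutzarova. Stability of low-rank matrix recovery and its connections to Banach space geometry. *J. Math. Anal. Appl.*, 2015.

[9] W. Chu. Distributed robust principal component analysis. arXiv:2207.11669, 2022.

[10] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

[11] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[12] J. Feng, H. Xu, S. Yan. Online robust PCA via stochastic optimization. *NeurIPS*, 2013.

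[13] M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.

[14] B. He, X. Yuan. On the convergence rate of Douglas–Rachford operator splitting method. *Math. Program.*, 2015.

[15] D. Hsu, S. M. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.

[16] M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege. Stable low-rank matrix recovery via null space properties. *Information and Inference*, 2016.

[17] B. Klartag. Convex geometry and waist inequalities. *GAFA*, 2017.

[18] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

[19] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

[20] L. Mackey, A. Talwalkar, M. I. Jordan. Distributed matrix completion and robust factorization. *JMLR*, 2015.

[21] M. Mardani, G. Mateos, G. B. Giannakis. In-network sparsity-regularized rank minimization: algorithms and applications. arXiv:1203.1570, 2012.

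[22] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[23] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[24] J. Wang, M. Kolar, N. Srebro. Distributed multi-task learning with shared representation. arXiv:1603.02185, 2016.

[25] A. Yurtsever, M. Udell, J. A. Tropp, V. Cevher. Sketchy decisions: convex low-rank matrix optimization with optimal storage. *AISTATS*, 2017.

[26] W. Zheng, A. Bellet, P. Gallinari. A distributed Frank–Wolfe framework for learning low-rank matrices with the trace norm. arXiv:1712.07495, 2017.

## A Omitted Preliminaries

### A.1 Gaussian matrices

Let $G$ be a standard Gaussian $N\times p$ matrix. The first three facts are standard; see [11].

**(G1)** A $K$-Lipschitz function of $G$ has variance at most $K^2$. It exceeds its mean by more than $u$ with probability at most $e^{-u^2/(2K^2)}$.

**(G2)** For $N\ge p$, each of the bounds $\sigma_{\min}(G)\ge\sqrt N-\sqrt p-u$ and $\|G\|\le\sqrt N+\sqrt p+u$ fails with probability at most $e^{-u^2/2}$.

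**(G3)** For a fixed matrix $T$, $\mathbb E\|GT\|\le\sqrt N\|T\|+\|T\|_F$ (the Chevet–Gordon inequality).

**(G4)** If $N\ge1000p$, then with probability at least $1-e^{-N/200}$, every $x\in\mathbb R^p$ can be written as $G^Tw/N$ with $\|w\|_\infty\le2\|x\|_2$.

This is a Kashin representation [19]. Symmetrization and contraction give
$$\mathbb E\sup_{\|y\|_2=1}\big(N\sqrt{2/\pi}-\|Gy\|_1\big)\le2\sqrt{Np}.$$
The supremum is $\sqrt N$-Lipschitz in $G$, so (G1) with $u=N/10$ gives $\|Gy\|_1\ge N\|y\|_2/2$ for all $y$. The support function of $\{G^Tw/N:\|w\|_\infty\le2\}$ therefore dominates that of the unit ball.

**(G5)** For $N\ge p$, $\mathbb E\|G\|_*\ge p\sqrt N/2$.

Indeed, $\mathbb E\operatorname{tr}G^TG=Np$ and $\mathbb E\operatorname{tr}[(G^TG)^2]=Np(N+p+1)$. Hölder's inequality then gives $\mathbb E\|G\|_*\ge Np/\sqrt{N+p+1}$.

### A.2 Other cited results

**Gelfand width [6, 8].** For every $\omega\ge1$, there is a subspace $\mathcal N\subseteq\mathbb R^{m\times m}$ of codimension $O(m\omega)$ on which $\|\Delta\|_F\le\|\Delta\|_*/\sqrt\omega$.

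**Gaussian waist inequality [13, 17].** Let $1\le d\le N$. Every continuous map $\mathbb R^N\to\mathbb R^d$ has a fiber $A$ such that $\Pr(\operatorname{dist}(x,A)\le u)\ge\Pr(\|g\|_2\le u)$ for all $u>0$. Here $x\in\mathbb R^N$ and $g\in\mathbb R^d$ are standard Gaussian. In particular, $\mathbb E\operatorname{dist}(x,A)\le\sqrt d$.

**Douglas–Rachford splitting [14, 18].** Let $g_1,\dots,g_E$ be closed proper convex functions on $\mathbb R^d$ with a common domain, whose sum has a minimizer. Consider the iteration
$$z^t=\tfrac1E\textstyle\sum_iw_i^t,\qquad z_i^t=\operatorname{prox}_{\eta g_i}(2z^t-w_i^t),\qquad w_i^{t+1}=w_i^t+z_i^t-z^t.$$
Then $w^t$ converges to some $w^*$, $z^t$ converges to a minimizer of $\sum_ig_i$, and $\sum_i\|z_i^t-z^t\|_2^2\le\|w^0-w^*\|_2^2/(t+1)$.

## B Proofs

### B.1 Deferred Proofs of Lemmas

**Lemma 1.** For every $L$,
$$R(L)+\ell(L)\ge\langle\Lambda,L\rangle+\ell(L^*)-\langle\Lambda,L-L^*\rangle=\|L^*\|_*+\ell(L^*).$$
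Since $R\le\|\cdot\|_*$, the two minima agree, and every minimizer of $\|\cdot\|_*+\ell$ minimizes $R+\ell$. Conversely, a minimizer of $R+\ell$ must satisfy $R(L)=\langle\Lambda,L\rangle$. Tightness then gives $\|L\|_*=R(L)$, so it also minimizes $\|\cdot\|_*+\ell$. ∎

**Lemma 2.** Stack the $G_\beta$ into $G\in\mathbb R^{N\times m'}$, where $N=Ja$. For a matrix $X$ with $N$ rows, let $X_\beta$ denote its $\beta$-th block of $a$ rows.

By (G2), the singular values of $G$ lie in $[\sqrt N/2,2\sqrt N]$ except with probability $2e^{-N/32}$. On this event, $X^0=NG(G^TG)^{-1}D$ satisfies $G^TX^0/N=D$ and
$$\|X^0\|\le2\sqrt N,\qquad\|X^0\|_F\le2\sqrt{Na}.\tag{7}$$
We will truncate the blocks of $X^0$ and then repair the error.

*Truncation.* Let $\mathcal K=\{X:\|X_\beta\|\le8\sqrt a\text{ for all }\beta\}$, and measure distances in the Frobenius norm. We claim that, for fixed $X$ satisfying the bounds (7) and a Haar orthogonal matrix $O$,
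$$\Pr\big(\operatorname{dist}(OX,\mathcal K)>9\sqrt N\big)\le e^{-N/2}.\tag{8}$$

Realize $O$ as the polar factor of a standard Gaussian $N\times N$ matrix $\Gamma$. By rotation invariance, $\mathbb E[\Gamma\mid O]=cO$, where $c=\mathbb E\|\Gamma\|_*/N\ge\sqrt N/2$ by (G5). Put $T=X/c$, so that $\|T\|\le4$ and $\|T\|_F\le4\sqrt a$.

By (G3) and (G1), $\|\Gamma_\beta T\|$ has mean at most $8\sqrt a$ and variance at most $16$. Clipping the singular values of each block gives
$$\mathbb E\operatorname{dist}(\Gamma T,\mathcal K)^2\le\sum_\beta a\,\mathbb E\big(\|\Gamma_\beta T\|-8\sqrt a\big)_+^2\le16N.$$
Thus $\operatorname{dist}(\Gamma T,\mathcal K)$ has mean at most $4\sqrt N$. It is also convex and $4$-Lipschitz in $\Gamma$. Since $OX=\mathbb E[\Gamma T\mid O]$, Markov's inequality, Jensen's inequality and (G1) bound the probability in (8) by
$$\frac1{\sqrt N}\,\mathbb E\big(\operatorname{dist}(\Gamma T,\mathcal K)-8\sqrt N\big)_+\le\frac1{\sqrt N}\int_{4\sqrt N}^\infty e^{-u^2/32}\,du\le e^{-N/2}.$$

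Replacing $G$ by $OG$, with $O$ independent of $G$, preserves its law and its singular values, and replaces $X^0$ by $OX^0$. So, outside a further event of probability $e^{-N/2}$, there is $X^1\in\mathcal K$ with $\|X^0-X^1\|_F\le9\sqrt N$.

*Repair.* The residual $D'=G^T(X^0-X^1)/N$ has $\|D'\|_F\le18$. Apply (G4) to each of its columns. This gives $X^2$ with $G^TX^2/N=D'$ and
$$\|X^2_\beta\|_F\le2\sqrt a\,\|D'\|_F\le36\sqrt a\quad\text{for every }\beta.$$

Put $X=X^1+X^2$ and $D_\beta=G_\beta^TX_\beta/a$. Then $\operatorname{avg}D_\beta=G^TX/N=D$. Since $\|X_\beta\|\le44\sqrt a$,
$$\operatorname{avg}D_\beta D_\beta^T\preceq44^2\,G^TG/N\preceq88^2I.$$
The total failure probability is at most $2e^{-N/32}+e^{-N/2}+e^{-N/200}\le4e^{-5m}$. ∎

**Lemma 3.** By rotation invariance, assume that $\Lambda\Lambda^T$ is diagonal with nonincreasing entries. Let $q$ be the number of singular values above $\delta$, so $q\le k/\delta^2=b/16$. Let $\Lambda'$ consist of the first $q$ rows of $\Lambda$, and $\Lambda''$ of the rest. Split $\Phi_\beta=[A_\beta\ \ G_\beta]$ after its first $q$ columns.

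*Step 1: select blocks.* Let $\mathcal J=\{\beta:\sigma_{\min}(A_\beta)\ge\sqrt b/2\}$ and $J=|\mathcal J|$. If $q=0$, take $\mathcal J=[B]$, and take $P_\beta=0$ below. By (G2), each block is excluded with probability at most $e^{-b/32}$. By independence,
$$\Pr(J<B/2)\le2^Be^{-bB/64}\le e^{-5m}.$$
Condition on matrices $A_\beta$ for which $J\ge B/2$. Then $bJ\ge256m/\delta^2$.

*Step 2: match the first $q$ rows in every block.* For $\beta\in\mathcal J$, put
$$P_\beta=A_\beta(A_\beta^TA_\beta)^{-1}\Lambda',\qquad\Xi_\beta=G_\beta^TP_\beta.$$
Then $A_\beta^TP_\beta=\Lambda'$, $\|P_\beta\|\le2/\sqrt b$ and $\|P_\beta\|_F\le2\sqrt{k/b}$.

The horizontal concatenation of the $\Xi_\beta$ is a standard Gaussian matrix with $m-q$ rows, multiplied by the block diagonal matrix of the $P_\beta$. By (G3) and (G1), except with probability $e^{-9m/2}$,
$$\|\operatorname{avg}\Xi_\beta\Xi_\beta^T\|^{1/2}\le8\sqrt{\frac m{bJ}}+2\sqrt{\frac kb}\le\delta.$$
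The mean $\bar\Xi=\operatorname{avg}\Xi_\beta$ then has norm at most $\delta$. Its rows lie in the row space of $\Lambda'$, so $\|\bar\Xi\|_F\le\delta\sqrt q\le\sqrt k$. Hence $D=\Lambda''-\bar\Xi$ satisfies $\|D\|\le2\delta$ and $\|D\|_F\le2\sqrt k$.

*Step 3: correct the mean of the remaining rows.* Put $a=b-q$, and let the columns of $Q_\beta\in\mathbb R^{b\times a}$ be an orthonormal basis of $\ker A_\beta^T$. The matrices $Q_\beta^TG_\beta$ are independent and standard Gaussian. They are independent of all the $A_\beta^TG_\beta$, and hence of the $\Xi_\beta$ and of $D$.

We have $k/\delta^2\le a$ and $Ja\ge1000m$, so Lemma 2 applies conditionally to $D/(2\delta)$. Except with probability $4e^{-5m}$, it gives matrices $D_\beta=G_\beta^TQ_\beta X_\beta$ with
$$\operatorname{avg}D_\beta=D,\qquad\|\operatorname{avg}D_\beta D_\beta^T\|^{1/2}\le176\delta.$$

Set $T_\beta=P_\beta+Q_\beta X_\beta$. Then
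$$Y_\beta=\Phi_\beta^TT_\beta=\begin{bmatrix}\Lambda'\\ \Xi_\beta+D_\beta\end{bmatrix},\qquad\operatorname{avg}Y_\beta=\Lambda.$$
The covariance $\Sigma$ vanishes outside its lower right block. That block is dominated by $\operatorname{avg}(\Xi_\beta+D_\beta)(\Xi_\beta+D_\beta)^T$, whose norm is at most $(177\delta)^2<1/4$. The diagonal matrix $I-\Lambda\Lambda^T$ is nonnegative, and its entries in that block are at least $1-\delta^2>1/2$. Therefore $\Sigma\preceq\frac12(I-\Lambda\Lambda^T)$.

Almost surely, any $m$ of the Gaussian rows are linearly independent. Since $bJ\ge m$, this gives the kernel condition. The total failure probability is at most $5e^{-5m}+e^{-9m/2}\le e^{-m}$. ∎

**Lemma 4.** Let $x\in\mathbb R^a$, and let $A$ be the given set of positive measure.

*The sum rule holds.* Let $\mathcal C$ be the convex set of those $z$ for which both $F_1(z,\cdot)$ and $F_2(z,\cdot)$ are finite somewhere. It is nonempty. Redefine both functions to be $+\infty$ when $z\notin\mathcal C$, which does not change their sum. Both domains now project onto $\mathcal C$.

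Linear maps commute with relative interiors [23, Theorem 6.6]. So, viewed as functions of $(z,x,y)$, $F_1$ and $F_2$ have domains whose relative interiors meet. The subdifferential of their sum is therefore the sum of their subdifferentials [23, Theorem 23.8].

*Gradients of $\mathcal V$ come from $\partial F_1$.* The function $v=\inf_z(F_1+F_2)$ is convex and equals $\mathcal V$ on $A$. The boundary of a convex set is null, so almost every point of $A$ is interior to $\operatorname{dom}v$. Since $v$ is finite at these points, it is proper, and it is differentiable almost everywhere in that interior [23, Theorems 7.2 and 25.5]. At a density point of $A$ where $v$ is differentiable, $\nabla v=\nabla\mathcal V$. Such points form a set $A'\subseteq A$ of positive measure.

Let $(x,y)\in A'$, and let $z$ attain the minimum. Then $(0,\nabla_x\mathcal V,\nabla_y\mathcal V)$ is a subgradient of $F_1+F_2$ at $(z,x,y)$. By the sum rule, there is $u\in\mathbb R^d$ with
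$$(u,\nabla_x\mathcal V(x,y))\in\partial F_1(z,x).$$
So the map $\Theta(x,y)=(x,\nabla_x\mathcal V(x,y))$ sends $A'$ into a coordinate projection of the graph of $\partial F_1$.

*Dimension count.* For points $(w,p)$ and $(w',p')$ of that graph, monotonicity gives
$$\|(w+p)-(w'+p')\|_2^2\ge\|w-w'\|_2^2+\|p-p'\|_2^2.$$
Thus the graph is a Lipschitz image of a subset of $\mathbb R^{d+a}$, as in Minty's parametrization [22]. It follows that $\Theta(A')$ has Hausdorff dimension at most $d+a$.

On the other hand, the Jacobian of $\Theta$ has rank at least $a+d_0$. Near a density point of $A'$, some $a+d_0$ coordinates of $\Theta$ form a $C^1$ submersion. Preimages of null sets under a submersion are null, so $\Theta(A')$ has Hausdorff dimension at least $a+d_0$. Hence $d\ge d_0$. ∎

**Lemma 5.** If $d=0$, then $\Psi$ is separable and the two expectations agree. If $d>N$, the claim follows from $\mathbb E\|x-y\|_2\le\sqrt{2N}$. Assume $1\le d\le N$, and fix $\varepsilon>0$.

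Take a locally finite triangulation of $\mathbb R^N$ whose mesh, multiplied by $2K$, is at most $\varepsilon/2$. At each vertex $v$, choose $z(v)$ within $\varepsilon/2$ of optimal for $\Psi(v,v)$. Extend $z$ affinely on each simplex. This map is continuous, and joint convexity gives
$$F_1(z(x),x)+F_2(z(x),x)\le\Psi(x,x)+\varepsilon\quad\text{for all }x.$$

Let $A$ be the fiber of $z(\cdot)$ supplied by the waist inequality. For $x',y'\in A$, using their common value of $z$ gives
$$\Psi(x',y')+\Psi(y',x')\le\Psi(x',x')+\Psi(y',y')+2\varepsilon.$$
Moving arbitrary $x,y$ to nearest points of $A$ yields
$$\Psi(x,y)+\Psi(y,x)-\Psi(x,x)-\Psi(y,y)\le2\varepsilon+4K\big(\operatorname{dist}(x,A)+\operatorname{dist}(y,A)\big).$$
Take expectations, divide by $2$, and let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 1

If $b>m$, then $R=\|\cdot\|_*$ and the claim is immediate. Assume $b\le m$.

Restricting the supremum in (4) to matrices of the form $\Phi_\beta^TT$ shows that $h(\Phi_\beta W\Phi_\beta^T,\Phi_\beta L_i)\le h(W,L_i)$. Hence $R\le\|\cdot\|_*$.

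Work on the event of Lemma 3. Given $L$, let $z$ attain $R(L)$ and let $W$ attain $\psi(z)$. The function $h$ is additive over blocks of columns. Averaging over $\beta\in\mathcal J$ gives
$$\begin{aligned}2R(L)&\ge\operatorname{tr}W+\operatorname{avg}h(Z_\beta,\Phi_\beta L)\\&\ge\operatorname{tr}W+\operatorname{avg}\big[2\langle T_\beta,\Phi_\beta L\rangle-\langle T_\beta T_\beta^T,Z_\beta\rangle\big]\\&=2\langle\Lambda,L\rangle+\langle I-\Lambda\Lambda^T-\Sigma,W\rangle\\&\ge2\langle\Lambda,L\rangle+\tfrac12\langle I-\Lambda\Lambda^T,W\rangle\ \ge\ 2\langle\Lambda,L\rangle.\end{aligned}$$

Suppose that $R(L)=\langle\Lambda,L\rangle$, so that equality holds throughout. Then $\langle I-\Lambda\Lambda^T,W\rangle=0$, and hence $\langle\Sigma,W\rangle=0$. Therefore $WY_\beta=W\Lambda$ for all $\beta\in\mathcal J$. Each $T_\beta$ also attains the supremum defining $h(Z_\beta,\Phi_\beta L)$, so
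$$\Phi_\beta L=Z_\beta T_\beta=\Phi_\beta WY_\beta=\Phi_\beta W\Lambda.$$
The kernel condition gives $L=W\Lambda$. Consequently
$$\|L\|_*\le\operatorname{tr}W=\langle\Lambda\Lambda^T,W\rangle=\langle\Lambda,L\rangle\le\|L\|_*.\qquad∎$$

### B.3 Proof of Corollary 1

(a) Apply Theorem 1 to $\Lambda=UV^T$, where $U,V$ come from the compact singular value decomposition of $L$.

(b) Let $\ell=\sum_i\ell_i$. Before drawing the sketch, fix a minimizer $L^*$ of $\|\cdot\|_*+\ell$ and a matrix $\Lambda$ as in Lemma 1. Its entries are bounded by $\lambda/\rho$ for (1), and by $\gamma$ for (2). So $\Lambda\in\mathcal D_k$, and Theorem 1 with Lemma 1 gives exactness.

For convergence, put $g_i(z)=\min_{L_i}f_i(z,L_i)+\ell_i(L_i)$. These functions are closed and convex, because $f_i$ is closed and nonnegative and $\ell_i$ is coercive. Their common domain is the set of sketches of positive semidefinite matrices, and their sum has a minimizer. By Appendix A.2, $z^t$ and every $z_i^t$ converge to a minimizer $z^*$, with the stated bound on their differences.

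The subgradients $(2z^t-w_i^t-z_i^t)/\eta\in\partial g_i(z_i^t)$ are bounded, so $\limsup_tg_i(z_i^t)\le g_i(z^*)$. Coercivity of $\ell_i$ then bounds $L_i^t$. By lower semicontinuity, every limit point of $L^t$ minimizes $R+\ell$, and hence solves the original problem.

(c) We use the certificate construction of [7, 15] and track its Frobenius norm. Let $s=1/(12\mu r)$, let $\mathcal P_\Omega$ be the restriction to $\Omega=\operatorname{supp}S_0$, and put
$$\mathcal PX=UU^TX+XVV^T-UU^TXVV^T.$$
If $X$ is supported on $\Omega$, then $\|X\|\le s\sqrt{mn}\,\|X\|_\infty$ by the Schur test. Each of the three terms of $\mathcal PX$ has entries at most $s\mu r\|X\|_\infty$. For the first two terms, use the sparsity of columns and rows; for the third, use the bound on $\|X\|$. Thus
$$\|\mathcal PX\|_\infty\le\tfrac14\|X\|_\infty.\tag{9}$$

By (9), the equation $X-\mathcal P_\Omega\mathcal PX=\gamma\operatorname{sign}S_0-\mathcal P_\Omega(UV^T)$ has a solution supported on $\Omega$ with $\|X\|_\infty\le16\nu/3$. Put $\Lambda=UV^T+X-\mathcal PX$. It has the following properties.

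- On $\Omega$, it equals $\gamma\operatorname{sign}S_0$.
- Off $\Omega$, its entries have absolute value at most $7\nu/3<\gamma$.
- Since $\|X-\mathcal PX\|\le\|X\|\le4/9$, it belongs to $\partial\|L_0\|_*$.
- $\|\Lambda\|_F^2\le r+smn(16\nu/3)^2=r+256/108<r+3$.

For every $L$, the objective of (2) is at least $\langle\Lambda,L\rangle+\langle\Lambda,M-L\rangle=\langle\Lambda,M\rangle$, with equality at $L_0$. By the strict inequalities above, equality requires that $\mathcal PL=L$ and that $M-L$ be supported on $\Omega$. Applying (9) to $L-L_0$ then gives $L=L_0$.

So $L_0$ uniquely solves (2), with a certificate in $\mathcal D_k$. Theorem 1, Lemma 1 and the convergence argument in (b) finish the proof. ∎

### B.4 Proof of Theorem 2

Take $\mathcal N$ from Appendix A.2 with $\omega=256k\min(E,k)$. Within the symmetric matrices, let $\Pi$ be the orthogonal projection whose kernel consists of the symmetric traceless members of $\mathcal N$. Its rank is $O(m\omega)$. For $z$ in its range, define
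$$f_i(z,L_i)=\min\Big\{\tfrac12h(W_i,L_i)+\tfrac{n_i}{2n}\operatorname{tr}W_i:\ W_i\succeq0,\ \Pi W_i=z\Big\}.$$
The trace term is coercive, so these functions are closed and the minima defining $R$ are attained. Taking all $W_i$ equal shows that $R\le\|\cdot\|_*$.

Fix $\Lambda=[\Lambda_1\ \cdots\ \Lambda_E]\in\mathcal D_k$, and let $W_1,\dots,W_E$ attain $R(L)$. Put $W=W_1$ and $\Delta_i=W_i-W$. Each $\Delta_i$ is traceless and lies in $\mathcal N$. Testing $h(W_i,L_i)$ with $\Lambda_i$ gives
$$2R(L)\ge2\langle\Lambda,L\rangle+\langle I-\Lambda\Lambda^T,W\rangle-\sum_i\|\Lambda_i\Lambda_i^T\|_F\|\Delta_i\|_F.\tag{10}$$

Let $P$ project onto the eigenvectors of $\Lambda\Lambda^T$ with eigenvalue at most $1/2$, and put $\tau=\langle P,W\rangle$. Then $I-P$ has rank at most $2k$, and $\langle I-\Lambda\Lambda^T,W\rangle\ge\tau/2$.

The matrix $\Delta_i'=\Delta_i-P\Delta_iP$ has rank at most $4k$, so $\|\Delta_i'\|_*\le2\sqrt k\|\Delta_i\|_F$. Since $W,W_i\succeq0$ and $\operatorname{tr}\Delta_i=0$,
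$$\|P\Delta_iP\|_*\le\langle P,W_i\rangle+\langle P,W\rangle=2\tau-\operatorname{tr}\Delta_i'\le2\tau+\|\Delta_i'\|_*.$$
Hence $\|\Delta_i\|_*\le2\tau+4\sqrt k\|\Delta_i\|_F\le2\tau+\frac14\|\Delta_i\|_*$, which gives $\|\Delta_i\|_F\le4\tau/\sqrt\omega$.

We also have $\|\Lambda_i\Lambda_i^T\|_F\le\min(\|\Lambda_i\|_F^2,\|\Lambda_i\|_F)$, so
$$\sum_i\|\Lambda_i\Lambda_i^T\|_F\le\min\big(k,\sqrt{Ek}\big)=\sqrt\omega/16.$$
Substituting into (10) gives $2R(L)\ge2\langle\Lambda,L\rangle+\tau/4$. If $R(L)=\langle\Lambda,L\rangle$, then $\tau=0$ and all the $W_i$ coincide, so $R(L)\ge\|L\|_*$ by (4). This proves tightness. The proof of Corollary 1 now applies to every input. ∎

### B.5 Proof of Theorem 3 and Corollary 2

*A partial isometry with small entries.* We construct $Q\in\mathbb R^{m\times n}$ of rank $r$, with all nonzero singular values equal to $1$ and $\|Q\|_\infty<\lambda/\rho$. The columns held by either group will span its column space.

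For $r=1$, let every entry of $Q$ be $1/\sqrt{mn}$, which is less than $\lambda/\rho$ because $\kappa>1$.

Otherwise, list the first group's columns before the second group's. Assign the rows cyclically to $r$ classes, and do the same for the columns. Each group meets every column class. Row classes have size at least $m/(2r)$, and column classes have size at least $n/(2r)$. Let $U$ and $V$ have the normalized class indicators as their columns. Let $O$ be the orthogonal $r\times r$ discrete cosine transform matrix, whose entries have absolute value at most $\sqrt{2/r}$. Then $Q=UOV^T$ satisfies
$$\|Q\|_\infty\le\sqrt{8r/(mn)}<\lambda/\rho.$$

*The value near $M_0=2\rho Q$.* Put $\mathcal V(M)=\min_L\rho\|L\|_*+\frac12\|M-L\|_F^2$. By singular value thresholding, the optimal residual is
$$\nabla\mathcal V(M)=\theta(MM^T)M,\qquad\theta(t)=\begin{cases}1,&t\le\rho^2,\\ \rho/\sqrt t,&t>\rho^2.\end{cases}$$
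At $M_0$ this residual is $\rho Q$. Its entries have absolute value less than $\lambda$, and the same holds for all nearby $M$. Near such a residual, $H_\lambda$ equals the quadratic loss. By convexity, the thresholded matrix therefore also solves (1), and $\operatorname{Val}=\mathcal V$ near $M_0$.

The spectrum of $M_0M_0^T$ lies in $\{0,4\rho^2\}$, where $\theta$ is analytic. So $\mathcal V$ is smooth near $M_0$.

*The mixed Hessian.* Write $M=[X\ Y]$ according to the two groups. Then $\nabla_X\mathcal V=\theta(XX^T+YY^T)X$. Let $\mathcal U$ be the column space of $Q$, and let $\mathcal T$ be the space of symmetric matrices whose $\mathcal U^\perp\times\mathcal U^\perp$ block is zero. Its dimension is $mr-r(r-1)/2$.

At $M_0$, the derivative of $\nabla_X\mathcal V$ with respect to $Y$ is the composition of three maps.

1. The map $\Delta\mapsto\Delta Y^T+Y\Delta^T$. It is onto $\mathcal T$, because $Y$ has column space $\mathcal U$.
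2. The derivative of the matrix function $\theta$. By the divided difference formula, it multiplies the $\mathcal U\times\mathcal U$ block by $\theta'(4\rho^2)=-1/(16\rho^2)$. It multiplies the off-diagonal blocks by $(\theta(4\rho^2)-\theta(0))/(4\rho^2)=-1/(8\rho^2)$. So it is a bijection of $\mathcal T$.
3. Right multiplication by $X$. It is injective on $\mathcal T$, because $X$ has column space $\mathcal U$.

The mixed Hessian therefore has rank $\dim\mathcal T$ at $M_0$, and at least this rank on a small ball around $M_0$.

By Fubini's theorem, some value of the seed makes the formulation exact on a subset of this ball of positive measure. Sum the client functions within each group and apply Lemma 4. This proves Theorem 3. ∎

*Corollary 2.* If $\kappa\le1$, then $\|\nabla H_\lambda(M)\|\le\lambda\sqrt{mn}\le\rho$. So $L=0$ is optimal, and $\operatorname{Val}(M)=\sum_iH_\lambda(M_i)$ needs no shared variable.

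Let $\kappa>1$. The upper bound follows from Corollary 1(b) with $k=\lceil\kappa\rceil$, together with (4). For the lower bound, take
$$r=\max\{1,\min(m,\lceil\kappa/8\rceil-1)\}.$$
Then $\min(\kappa,m)/16\le r\le\min(\kappa,m)$, and Theorem 3 gives $d^*\ge mr/2$. If $\kappa>8m$, then $r=m$, and the bound of Theorem 3 equals the dimension of (4). ∎

### B.6 Proof of Theorem 4

Fix the seed. Since $R$ is convex and $0\le R\le\|\cdot\|_*$,
$$R(L+\Delta)-R(L)\le\lim_{t\to\infty}\frac{R(L+t\Delta)-R(L)}t\le\|\Delta\|_*.$$

Number the clients $0,\dots,E-1$, and put $p=\log_2E$. Let $G_0,\dots,G_{E-1}$ be independent standard Gaussian $m\times(r/E)$ matrices. For $0\le j\le p$, let $a_j$ be the expected value of $R$ when client $i$ holds $G_{i\bmod2^j}$.

To compare $a_j$ with $a_{j+1}$, divide the clients into two groups according to whether $i\bmod2^{j+1}<2^j$. Let $x$ and $y$ be tuples of $2^j$ blocks. Let $\Psi(x,y)$ be the value of $R$ when client $i$ holds $x_{i\bmod2^j}$ if it is in the first group, and $y_{i\bmod2^j}$ otherwise. Then $a_j=\mathbb E\Psi(x,x)$ and $a_{j+1}=\mathbb E\Psi(x,y)$.

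A perturbation $\Delta$ of either tuple has $2^jr/E$ columns, and it appears $E/2^{j+1}$ times in the input. The resulting perturbation of the input has nuclear norm at most
$$\sqrt{E/2^{j+1}}\cdot\sqrt{2^jr/E}\,\|\Delta\|_F=\sqrt{r/2}\,\|\Delta\|_F.$$
Applying Lemma 5 at each step gives $a_p-a_0\le4p\sqrt{rd/2}$.

When all clients hold the same block,
$$a_0\le\sqrt E\,\mathbb E\|G_0\|_*\le\frac{r\sqrt m}{\sqrt E}\le\frac{r\sqrt m}{4\alpha}.$$
By the approximation guarantee and (G5), the average of $a_p$ over the seed is at least $r\sqrt m/(2\alpha)$. Therefore $r\sqrt m/(4\alpha)\le4p\sqrt{rd/2}$, which is the stated lower bound.

For the upper bound, take $k=\lceil4r/\alpha^2\rceil$. Then $k\le r$, and $k=O(r/\alpha^2)$ because $r\ge16\alpha^2$. Given $L$ with singular vector matrices $U,V$, apply Theorem 1 to $\Lambda=\sqrt{k/r}\,UV^T\in\mathcal D_k$. This gives
$$\mathbb ER(L)\ge(1-e^{-m})\sqrt{k/r}\,\|L\|_*\ge\|L\|_*/\alpha.\qquad∎$$
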